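# The Parameterized Learning Complexity of Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1993 Downey, Evans and Fellows asked whether the $k$-element dominating sets of an $n$-vertex graph are fixed-parameter learnable by extended equivalence and membership queries. Under standard cryptographic hypotheses we answer this question and locate the exponent of the problem.

(1) If local pseudorandom generators of polynomial stretch exist, the answer is no. The same holds for the weight $k$ truth assignments of CNF formulas and for the $k$-element sets shattered by a set family.

(2) Under the noisy XOR hypothesis, a learner that runs in polynomial time for fixed $k$ needs $n^{\Omega(k)}$ queries. Under the exponential hardness of learning with errors, no learner runs in time $2^{2^{o(k)}}n^{O(1)}$.

(3) Unconditionally, $O(n^{\lceil k/2\rceil+2}\log n)$ extended equivalence queries suffice, in polynomial time for fixed $k$. Without membership queries this exponent is optimal up to an additive constant, under the noisy XOR hypothesis.

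## 1. Introduction

A family of concepts is *fixed-parameter learnable* if the weight $k$ members of each concept can be learned in time $f(k)n^\alpha$, with $\alpha$ independent of $k$. Downey, Evans and Fellows [14] introduced this notion and left open whether dominating sets have this property. Clark, Evans, Fellows and Wallis [9] asked whether one can even improve on the $O(n^k)$ queries of brute force. Four earlier results bear on these questions.

(1) With extended equivalence and membership queries, the $k$-element dominating sets are fixed-parameter learnable exactly when the weight $k$ assignments of arbitrary CNF formulas are [14].

(2) If one-way functions exist, membership queries do not help in PAC learning CNF formulas. The proof, by Angluin and Kharitonov [3], attaches to each example a digital signature and a record of its verification.

(3) CNF formulas are hard to learn from random examples, assuming that random $K$-SAT is hard to refute [11] or that random local generators are secure [12]. The examples of Daniely and Vardi [12] have constant weight once the variables are complemented, so they settle the question *without* membership queries.

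(4) Vardi [22] has recently derived the hardness of learning CNF formulas from the subexponential hardness of learning with errors.

These results do not combine to answer the question. In (3), a learner who may change one vertex of an example can read off the secret. The examples in (4) do not have bounded weight. The remedy (2) lengthens each example by a polynomial in the security parameter, whereas a set of $k$ vertices carries only $k\log n$ bits. We show how to authenticate examples within that space.

Hypotheses A (local generators), B (noisy XOR) and C (learning with errors) are stated in §2. In the following theorems, "polynomial time" for a fixed $k$ allows the degree to depend on $k$.

**Theorem 1.** *Assume Hypothesis A. For every $\alpha$ there is a $k$ such that no polynomial-time algorithm learns the $k$-element dominating sets with $n^\alpha$ extended equivalence and membership queries. In particular, they are not fixed-parameter learnable.*

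Some hypothesis is needed, since an efficient learner exists if $P=NP$ [7]. Dominating sets of unrestricted size are learnable in polynomial time in this model [14]. Theorem 1 therefore confirms the suspicion in [14] that learnability with membership queries does not pass to slices.

**Theorem 2.** *Assume Hypothesis B.*

*(a) For fixed $k\ge 20$, no polynomial-time algorithm learns the $k$-element dominating sets with $n^{k/9-2}$ extended equivalence and membership queries.*

*(b) For fixed $k\ge3$ and $0<\varepsilon<1$, no polynomial-time algorithm learns them with $n^{k/2-\varepsilon}$ extended equivalence queries alone.*

**Theorem 3.** *For $k\ge2$, the $k$-element dominating sets can be learned in time $n^{O(k)}$ with $O(n^{\lceil k/2\rceil+2}\log n)$ extended equivalence queries.*

Theorem 3 answers the question of [9] for $k\ge 6$ with a polynomial-time learner. Under Hypothesis B the query complexity of such learners is thus $n^{\Theta(k)}$, although the halving algorithm, given exponential time, needs only $O(n^2)$ queries. With membership queries, we leave open where the constant lies between $1/9$ and $1/2$.

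The construction for Theorem 2(a) also applies to learning with errors, whose hardness is supported by worst-case lattice problems [21]. Here we need a mild restriction on $f$.

**Theorem 4.** *Assume Hypothesis C. If $f(k)\le 2^{2^{o(k)}}$, then the $k$-element dominating sets cannot be learned in time $f(k)n^{O(1)}$ by extended equivalence and membership queries.*

It was suggested in [14] that the boundary of learnability lies between $W[1]$ and $W[2]$. Theorem 1 bears this out for independent sets and dominating sets. However, the complexity of the decision problem does not determine learnability. VC Dimension is $W[1]$-complete [14], like Independent Set, and yet its solutions are hard to learn.

**Theorem 5.** *Assume Hypothesis A. The $k$-element sets shattered by a family of at most $n^2$ subsets of an $n$-element set are not fixed-parameter learnable by extended equivalence and membership queries.*

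All of our lower bounds also hold in the PAC model, with random examples in place of equivalence queries. Those for dominating sets hold already for split graphs.

## 2. Preliminaries and Overview

We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2. In the lower bounds, hidden constants may depend on parameters that have been fixed.

### The Learning Model

The Teacher holds a graph, and the Learner knows $n$ and $k$. A *membership query* asks whether a given $k$-set is dominating. An *extended equivalence query* proposes a circuit. The Teacher either declares it correct or returns a $k$-set on which it errs. An exact Learner may be randomized, and must reach a correct circuit with probability at least $2/3$ against every Teacher.

A *PAC Learner* receives labeled examples from an arbitrary distribution on $k$-sets, and may make membership queries unless we say otherwise. With probability at least $1/2$ it must output a circuit of error at most $1/4$. We count each example as a query.

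An exact Learner making $t$ queries yields a PAC Learner making $O(t\log t)$ queries [2]. Test each proposed circuit on $O(\log t)$ fresh examples, return a counterexample if there is one, and otherwise output the circuit. With a suitable constant, the probability that some circuit of error above $1/4$ passes is at most $1/6$. It therefore suffices to prove the lower bounds for PAC Learners. A simulated Learner is always stopped when it exceeds its time or query bound.

### The Hypotheses

The *advantage* of a test is the difference between its acceptance probabilities on two distributions.

**Hypothesis A** [16], [19], [4]. For some constants $\Delta$ and $\varepsilon>0$ there are functions $G_N:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\varepsilon}\rceil}$ with the following properties. Each output bit depends on at most $\Delta$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with advantage only $N^{-\omega(1)}$.

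A *noisy $K$-XOR sample*, for uniformly random secret tables $s_1,\dots,s_K:[N]\to\mathbb F_2$, is a pair $(z,\sum_a s_a(z_a)+e)$. Here $z\in[N]^K$ is uniform and $e=1$ with probability $\eta$.

**Hypothesis B** [15], [1]. Fix $K\ge3$, $0<\eta<1/2$ and $\varepsilon>0$. No randomized polynomial-time algorithm distinguishes $N^{K/2-\varepsilon}$ noisy $K$-XOR samples from uniform pairs with advantage $1/2$ for infinitely many $N$.

The usual formulation has random $K$-sparse equations. It implies ours: divide $KN$ variables into $K$ blocks and keep the constant fraction of equations that meet every block. See [5] for the known attacks.

An *LWE sample*, for a uniform secret $s\in\mathbb F_q^d$, is a pair $(u,\langle u,s\rangle+e)$ with $u$ uniform and $e$ drawn from a distribution $\chi$. We write $|e|$ for the least absolute value of a representative of $e$.

**Hypothesis C** (see [21], [6]). There are a constant $c_0>0$, efficiently computable primes $q$ with $d\le q\le d^{O(1)}$, and efficiently samplable $\chi$ with $\Pr[|e|>q/8]\le2^{-d}$, for which the following holds. No algorithm running in time $2^{c_0d}$ distinguishes LWE samples from uniform pairs with advantage $1/2$ for all large $d$.

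### Boxes

**Definition 1.** Let $\Sigma_1,\dots,\Sigma_k$ be disjoint finite alphabets. A *box* is a product $B_1\times\dots\times B_k$ with *sides* $B_a\subseteq\Sigma_a$. A set $F\subseteq\Sigma_1\times\dots\times\Sigma_k$ has *cost* at most $s$ if its complement is a union of at most $s$ boxes.

We identify a tuple with the set of its $k$ entries, and call such a set a *transversal*. Two facts will be used throughout.

(1) The cost of an intersection is at most the sum of the costs.

(2) Suppose a condition on $w$ depends only on $\varphi_1(w_1),\dots,\varphi_k(w_k)$, where $\varphi_a$ takes at most $s_a$ values. Then it has cost at most $s_1\cdots s_k$, with one box for each rejected combination of values.

**Lemma 1.** *Let $F$ have cost at most $s$, and let $n\ge\sum_a|\Sigma_a|+s+k(k+1)$. There is a split graph on $n$ vertices whose $k$-element dominating sets are exactly the members of $F$.*

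**Proof.** Make $\bigcup_a\Sigma_a$ a clique. For each box, add a vertex with neighborhood $\bigcup_a(\Sigma_a\setminus B_a)$. For each $a$, add at least $k+1$ *guards* with neighborhood $\Sigma_a$, bringing the order to $n$.

A $k$-set cannot contain all the guards of $\Sigma_a$, so a dominating $k$-set meets every $\Sigma_a$ and is a transversal. A transversal dominates the clique and the guards. It dominates the vertex of a box exactly when it lies outside that box. □

A Learner for dominating sets can therefore be used to learn $F$. Its membership queries about non-transversals are answered "no".

### Teaching from a List

**Definition 2.** Let $w_1,\dots,w_Q$ be tuples with labels $b_1,\dots,b_Q\in\{0,1\}$. To *teach from the list* is to run a PAC Learner as follows. Each example is $(w_i,b_i)$ for a uniform $i$. A membership query about a listed tuple receives the label of its first occurrence, and any other membership query receives "no". The Learner *succeeds* if its output agrees with at least $3Q/4$ of the labels.

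**Lemma 2.** *Suppose the labels are uniform, mutually independent, and independent of the tuples. As $Q\to\infty$, a Learner making $o(Q)$ queries succeeds with probability $o(1)$.*

**Proof.** Each query exposes at most one label. Given the whole run, the other $(1-o(1))Q$ labels are still independent and uniform. Apply Hoeffding's inequality. □

In each lower bound we use a cryptographic challenge to build a list. If the challenge is random, Lemma 2 applies. If it is pseudorandom, the list is consistent with a set $F$ of small cost. The difficulty is to justify the answer "no" off the list. In §3 we arrange that $F$ has no members off the list. In §4 it has many, and we show that the Learner cannot find one.

## 3. Learning Dominating Sets Breaks Local Generators

We use the tree construction of Goldreich, Goldwasser and Micali [17], with branching $N$ and constant depth. Its output depends on a constant number of seed bits, whose addresses do not depend on the seed. The entire address calculation fits into an example, where it can be checked.

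**Proof of Theorem 1.** Compose the generator of Hypothesis A with itself a constant number of times and truncate the output. By the usual hybrid argument, this gives a secure generator $G$ with $N^2$ output bits and constant locality, which we again call $\Delta$. Split the output into rows $G^1(s),\dots,G^N(s)\in\{0,1\}^N$. For suitable predicates $P_{i,p}$ and address functions $\Gamma_a$,
$$G^i(s)[p]=P_{i,p}\big(s[\Gamma_1(i,p)],\dots,s[\Gamma_\Delta(i,p)]\big).$$

Fix an integer $r\ge\max(1,2\alpha)$, put $Q=N^{r+1}$, and define the $Q$-bit table
$$b_s(i_1,\dots,i_r,p)=G^{i_r}(\cdots G^{i_1}(s)\cdots)[p].$$
It is computed by $1+N+\dots+N^{r-1}$ applications of $G$. Replace their outputs by uniform strings one at a time, in order of depth. At each step the seed of the application is uniform and is used nowhere else, so the change has negligible effect on any polynomial-size circuit. There are polynomially many steps. Hence $b_s$ is pseudorandom.

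Let the $k$ coordinates be the nodes of the complete $\Delta$-ary tree with its root at level $r$ and its leaves at level 0. An internal node $u$ holds a pair $(i_u,p_u)\in[N]^2$, and a leaf $u$ holds $p_u\in[N]$. A tuple is *well formed* if:

(1) $p_v=\Gamma_a(i_u,p_u)$ whenever $v$ is the $a$-th child of $u$, and

(2) $i_u=i_v$ whenever $u$ is internal and $v$ is the first node of its level.

There is exactly one well-formed tuple for each $(i_1,\dots,i_r,p)$. In it, the nodes of level $j\geq1$ hold the index $i_j$, and the root holds $p$.

Give a leaf $u$ the value $s[p_u]$. Give an internal node $u$ the value of $P_{i_u,p_u}$ on the values of its children. In a well-formed tuple, induction on $j$ shows that a node $u$ of level $j$ has the value $G^{i_j}(\cdots G^{i_1}(s)\cdots)[p_u]$. So the root has the value $b_s(i_1,\dots,i_r,p)$.

Let $F_s$ be the set of well-formed tuples whose root has value 1. There are at most $2k$ equations in (1) and (2), each of cost at most $N^2$. The value of the root depends only on the predicate at each internal node and the seed bit at each leaf. That condition thus has cost at most $2^{k2^\Delta}$. By Lemma 1, $F_s$ is the family of $k$-element dominating sets of a graph of order $n=O(N^2)$, where $n$ does not depend on $s$.

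Suppose a polynomial-time PAC Learner makes $O(n^\alpha\log n)=o(Q)$ queries. Given a table $b$, teach from the list of all well-formed tuples, labeled by $b$, and accept if the Learner succeeds. This test has polynomial size. If $b=b_s$, every answer is correct for $F_s$, and the test accepts with probability at least $1/2$. If $b$ is uniform, it accepts with probability $o(1)$ by Lemma 2. This contradicts the pseudorandomness of $b_s$. □

## 4. The Exponent Grows Linearly with $k$

In §3, $k$ is exponential in $\alpha$. To make it linear we build a message authentication code that withstands $o(Q)$ queries, has signed messages of $O(\log Q)$ bits, and has a verification rule of small cost.

Two devices come from Kiltz, Pietrzak, Cash, Jain and Venturi [20] (see also [13]). One is to guess the forged message and make the unknown secret vanish there. The other is to protect a noisy tag with a secret permutation. The additional ingredient here is to spread the message over the coordinates by a Reed–Solomon code, so that each coordinate makes its own separate contribution to the verification.

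### Sources

**Definition 3.** A *source* consists of a prime $q$, a finite set $Z$, a noise distribution $\chi$ on $\mathbb F_q$, and a vector space $V$ of *secrets* $S=(S_1,\dots,S_K)$, where $S_a:Z\to\mathbb F_q$. We assume that $V$ and $\chi$ can be sampled efficiently.

Given a *request* $A\subseteq[K]$, the *real oracle* with secret $S$ draws a fresh uniform $z\in Z^K$ and fresh noise $e$, and returns
$$\Big(z,\ \sum_{a\notin A}S_a(z_a)+e\Big).$$
The *null oracle* returns a uniform pair. The *$m$-fold* oracles return one $z$ and a vector in $\mathbb F_q^m$. In the real case the components use $m$ independent uniform secrets and independent noise. In the null case the vector is uniform.

**Lemma 3.** *Suppose a test accepts the $m$-fold real oracle with probability at least $2\delta$, and the $m$-fold null oracle with probability at most $\delta$. Then a real oracle with any fixed secret can be told from the null oracle with error at most $1/10$, using a number of runs of the test polynomial in $m/\delta$. Only $O(m^2/\delta)$ of these runs pass their requests to the given oracle.*

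**Proof.** Let $p_j$ be the acceptance probability when the first $j$ components are real and the rest are null. Put $\gamma=\delta/m$ and $\theta_j=\delta+(j-\frac12)\gamma$. The least $j\ge1$ with $p_j\ge\delta+j\gamma$ satisfies $p_{j-1}\le\theta_j-\gamma/2$ and $p_j\ge\theta_j+\gamma/2$.

We can simulate all these experiments without the given oracle. By estimating every $p_j$ to within $\gamma/8$, we find, with probability at least $19/20$, an index $j$ such that
$$p_{j-1}\le\theta_j-\gamma/4,\qquad p_j\ge\theta_j+\gamma/4.$$

Now run the test with the given oracle supplying $z$ and component $j$, and simulate the other components. In each run choose a fresh uniform $S'\in V$, and add $\sum_{a\notin A}S'_a(z_a)$ to the oracle's answers. The runs are then independent. Each accepts with probability $p_j$ if the oracle is real and $p_{j-1}$ if it is null.

Compare the frequency of acceptance with $\theta_j$. Since $\theta_j+\gamma/4\le2\delta$, the Chernoff bound shows that $O(\delta/\gamma^2)=O(m^2/\delta)$ runs give error at most $1/20$. □

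### The Construction

Fix a source. Let $N=2^\ell$, let $1\le r\le K\le N$, and put $Q=N^r$. Let $C\subseteq\mathbb F_N^K$ consist of the evaluations of the polynomials of degree less than $r$ at $K$ fixed points. Then $|C|=Q$, and distinct codewords agree in fewer than $r$ places. Exactly $N^{r-j}$ codewords take prescribed values in $j\le r$ given places.

Let $g$ divide $m$, and let $B=B_0^{m/g}\subseteq\mathbb F_q^m$ for some $B_0\subseteq\mathbb F_q^g$. We think of $B$ as the set of small vectors. For tables $T_a:\mathbb F_N\times Z\to\mathbb F_q^m$, write
$$T(c,z)=\sum_{a=1}^K T_a(c_a,z_a).$$
For an invertible $m\times m$ matrix $M$ over $\mathbb F_q$, define
$$F_{T,M}=\{(c,z,y)\in\mathbb F_N^K\times Z^K\times\mathbb F_q^m:\ c\in C,\ \ My-T(c,z)\in B\}.$$

We regard $(c,z,y)$ as a $k$-tuple. Its first $K$ coordinates are the pairs $(c_a,z_a)$. The other $k-K$ are consecutive pieces of the *tag* $y$.

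The code $C$ is defined by at most $K\ell$ parity checks over $\mathbb F_2$, each of cost at most $2^K$. Each block of $My-T(c,z)$ is a sum of $k$ vectors in $\mathbb F_q^g$, one determined by each coordinate. Therefore $F_{T,M}$ has cost at most
$$K\ell2^K+mq^{gk}.\tag{$*$}$$

**Lemma 4.** *Suppose that, as $N\to\infty$,*
$$\Pr_{e\sim\chi^m}[e\notin B]=o(1/Q)\quad\text{and}\quad |B|/q^m=o(1/Q).$$
*Suppose also that a PAC Learner learns every $F_{T,M}$ with $t=o(Q)$ queries, including membership queries. Then for large $N$ there is a test as in Lemma 3 with $\delta=1/(5(Q+1))$. It runs the Learner once and makes at most $Q$ requests. These requests $A$ satisfy $|A|<r$ and $\sum N^{|A|}\le2^KQ$.*

**Proof.** The test chooses a uniform *target* $c^*\in C\cup\{\bot\}$. By convention, $c^*_a$ equals no field element when $c^*=\bot$. The test also chooses uniform tables $R_a:\mathbb F_N\times Z\to\mathbb F_q^m$, a uniform invertible $M$, and uniform labels $b_c$ for $c\in C$.

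For each codeword $c\ne c^*$, it requests $A(c)=\{a:c_a=c^*_a\}$ and receives $(z_c,v_c)$. For $c=c^*$, it draws $z_c$ uniformly and $v_c$ from $\chi^m$ by itself. It sets
$$y_c=\begin{cases}M^{-1}\big(R(c,z_c)+v_c\big)&\text{if }b_c=1,\\ \text{a fresh uniform vector}&\text{if }b_c=0,\end{cases}$$
and teaches from the list of tuples $w_c=(c,z_c,y_c)$ with labels $b_c$.

If $c^*=\bot$, the test accepts when the Learner succeeds. Otherwise it accepts when the Learner makes a membership query $(c^*,z,y)\ne w_{c^*}$ with $My-R(c^*,z)\in B$.

Every request has $|A|<r$, and a given $A$ is requested at most $N^{r-|A|}$ times. This proves the claims about the requests.

*The real oracle.* Let $S_a:Z\to\mathbb F_q^m$ collect the $m$ secrets, and define
$$T_a(x,\zeta)=\begin{cases}R_a(x,\zeta)&\text{if }x=c^*_a,\\ R_a(x,\zeta)+S_a(\zeta)&\text{otherwise.}\end{cases}$$
Whatever $c^*$ and $S$ are, the tables $T$ are uniform. For every $c\in C$ we have
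$$R(c,z_c)+v_c=T(c,z_c)+e_c,$$
where the $e_c$ are independent with distribution $\chi^m$. Hence the joint distribution of $T$, $M$, the labeled list and the run of the Learner is the same for every target.

By the two assumptions on $B$ and a union bound, with probability $1-o(1)$ every label is correct for $F_{T,M}$. Call a membership query a *forgery* if it belongs to $F_{T,M}$ but is not on the list. When the labels are correct, the run coincides, up to the first forgery, with a genuine run on $F_{T,M}$ under the uniform distribution on the list. Thus
$$\Pr[\text{success}]+\sum_{c\in C}\Pr[\text{some forgery has codeword }c]\ \ge\ \tfrac12-o(1).$$
Since $T(c^*,z)=R(c^*,z)$ for all $z$, the test with target $c^*\in C$ accepts exactly when some forgery has codeword $c^*$. Its overall acceptance probability is therefore at least $(\frac12-o(1))/(Q+1)\ge2\delta$.

*The null oracle.* For $c\ne c^*$, the tag $y_c$ is uniform and independent of $R$, $M$, the labels, the vectors $z$, the other tags and $v_{c^*}$. If $b_{c^*}=0$, the same is true of $y_{c^*}$. If $b_{c^*}=1$, then $y_{c^*}$ is uniform and independent of $(M,v_{c^*})$, because $R(c^*,z_{c^*})$ is uniform.

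So for every target, all the $z_c$, $y_c$ and $b_c$ are independent and uniform. In particular, the run of the Learner has the same distribution for every target. For the target $\bot$, Lemma 2 gives acceptance probability $o(1)$.

Now let $c^*\in C$. Condition on the labeled list and the run, and consider a query $(c^*,z,y)\ne w_{c^*}$. There are two cases.

(1) Suppose $b_{c^*}=0$ or $z\ne z_{c^*}$. Then $R(c^*,z)$ contains a table entry independent of the conditioning, of $M$ and of its other summands. So $My-R(c^*,z)$ is uniform.

(2) Suppose $b_{c^*}=1$ and $z=z_{c^*}$. Then $y\ne y_{c^*}$, and
$$My-R(c^*,z)=M(y-y_{c^*})+v_{c^*}.$$
The conditioning leaves the distribution of $(M,v_{c^*})$ unchanged. Given $v_{c^*}$, the vector $M(y-y_{c^*})$ is therefore uniform among the nonzero vectors.

In both cases the query causes acceptance with probability at most $\rho=|B|/(q^m-1)$.

Let $t_c$ be the expected number of membership queries with codeword $c$. It does not depend on the target, and $\sum_ct_c\le t$. The overall acceptance probability is thus at most
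$$\frac{o(1)+\rho t}{Q+1}=\frac{o(1)}{Q+1}\le\delta.\qquad\square$$

### Noisy XOR

The *XOR source* has $q=2$, $Z=[N]$ and noise rate $\eta$. Its secrets are all $S$ with $S_a(1)=0$ for every $a$.

Noisy $K$-XOR samples simulate this source. Put $S_a=s_a+s_a(1)$ and $\kappa=\sum_as_a(1)$. Given a request $A$, draw samples until one has $z_a=1$ for all $a\in A$. Add $\kappa$ to its second component, and replace the $z_a$ with $a\in A$ by fresh uniform values. This uses $N^{|A|}$ samples on average. Applied to uniform pairs, the same procedure gives the null oracle for either value of $\kappa$.

The bit $\kappa$ is unknown, so we run the algorithm of Lemma 3 for both values, and accept if either run answers "real". We accept noisy XOR samples with probability at least $9/10$, and uniform pairs with probability at most $1/5$. By Markov's inequality, the advantage stays above $1/2$ if we stop at a large constant times the bound on the expected number of samples.

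**Proof of Theorem 2(a).** Put $j=\lfloor(k-2)/9\rfloor$, $r=2j$ and $K=4r+1$, so that $k-K\ge j+1$. Let $g=\lfloor\ell/k\rfloor$, and let $m$ be the least multiple of $g$ that is at least $(r+1)\ell$. Then $m\le2(j+1)\ell$. So the tag can be cut into $k-K$ pieces of at most $2\ell$ bits, and every alphabet has size at most $N^2$.

Choose $0<\theta<1/2$ with binary entropy $H(\theta)\le1/(2r+2)$. Let $B_0$ consist of the vectors of weight at most $\theta g$. Then
$$|B|/2^m\le2^{-(1-H(\theta))m}\le N^{-r-1/2}.$$
Choose a constant $\eta>0$ with $2\eta^\theta\le2^{-2k(r+1)}$. For large $\ell$ we have $g\ge\ell/(2k)$, so
$$\Pr[e\notin B]\le m(2\eta^\theta)^g\le mN^{-r-1}.$$
Both quantities are $o(1/Q)$.

By $(*)$ the cost is $O(N\ell)$, so Lemma 1 gives graphs of a common order $n=O(N^2)$. Since $k/9-2<j$, a PAC Learner with $O(n^{k/9-2}\log n)$ queries makes $o(Q)$ queries.

Lemmas 4 and 3 now give a polynomial-time distinguisher for noisy $K$-XOR. The number of samples it uses is
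$$O(m^2Q\cdot2^KQ)=O(\ell^2N^{2r})\le N^{K/2-1/4}.$$
This contradicts Hypothesis B. □

The proof does not need the sharp threshold in Hypothesis B. If noisy $K$-XOR is hard only with $N^{\Omega(K)}$ samples, a larger $K=O(r)$ still gives the bound $n^{\Omega(k)}$.

**Proof of Theorem 2(b).** No authentication is needed here, and we follow the pattern of [10], [12]. Take $K=k$, and choose $0<\lambda\le1/k$ with
$$(1+\lambda)(k/2-\varepsilon)<k/2-\lambda.$$
Put $m=\lfloor\lambda\ell\rfloor$ and $Q=\lceil N^{k/2-\lambda}\rceil$. For an $m$-fold secret $S$, let $F$ consist of the pairs $(z,y)\in[N]^k\times\mathbb F_2^m$ for which $y+\sum_aS_a(z_a)$ has weight less than $m/2$. Store $y$ together with $z_1$ in the first coordinate. Then $F$ has cost at most $2^{mk}\le N$. So $n=O(N^{1+\lambda})$, and the supposed Learner makes $o(Q)$ queries.

Make the request $\emptyset$ a total of $Q$ times, obtaining pairs $(z^i,v^i)$, and choose uniform labels $b_i$. Let $y^i=v^i$ if $b_i=1$, and let $y^i$ be the bitwise complement of $v^i$ otherwise. Teach from the list of the $(z^i,y^i)$, and accept if the Learner succeeds.

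With the real oracle, some label is wrong with probability at most $Q(2\sqrt\eta)^m$. This is $o(1)$ for a small enough constant $\eta$, so the test accepts with probability at least $\frac12-o(1)$. With the null oracle, it accepts with probability $o(1)$ by Lemma 2.

Lemma 3 with $\delta=1/5$ gives a distinguisher that uses $O(m^2Q)\le N^{k/2-\lambda/2}$ samples. This contradicts Hypothesis B. □

### Learning with Errors

As in [6] and [22], we compute an inner product block by block. We first encode the secret, so that a few blocks can be omitted.

**Proof of Theorem 4.** Suppose a PAC Learner runs in time $f(k)n^\alpha$, where $\alpha$ is a positive integer. Put $r=3\alpha+1$ and fix $0<\varepsilon<1/(2r)$. For LWE in dimension $d$, set
$$\ell=\lfloor\varepsilon d\rfloor,\quad h=\lfloor\ell/\log q\rfloor,\quad Z=\mathbb F_q^h,\quad D=\lceil d/h\rceil,\quad K=D+r.$$
Then $|Z|\le N$, and for large $d$ we have $K=O(\log d)<q$.

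Pad $s\in\mathbb F_q^d$ with zeros, and cut it into blocks $s_0,\dots,s_{D-1}\in\mathbb F_q^h$. Let $V$ consist of the secrets
$$S_a(\zeta)=\Big\langle\zeta,\ \sum_{i<D}a^is_i\Big\rangle,\qquad a\in[K].$$
For a request $A$, let $\Lambda_A(z)$ be the first $d$ entries of the concatenation of the vectors $\sum_{a\notin A}a^iz_a$, for $0\le i<D$. Then
$$\sum_{a\notin A}S_a(z_a)=\langle\Lambda_A(z),s\rangle.$$
If $|A|<r$, more than $D$ distinct values of $a$ remain. By the Vandermonde determinant, the linear map $\Lambda_A$ is onto. Given a sample $(u,v)$, choose $z$ uniformly in $\Lambda_A^{-1}(u)$ and return $(z,v)$. This turns LWE samples into answers of the real oracle, and uniform pairs into answers of the null oracle.

Take $m=r\ell$, $g=1$ and $B_0=\{x:|x|\le q/8\}$. For large $d$ we have $|B|/q^m\le3^{-m}$ and $\Pr[e\notin B]\le m2^{-d}$. Both are $o(1/Q)$, since $Q=2^m\le2^{d/2}$.

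Cut the tag into pieces of at most $h$ entries, so that $k=K+\lceil m/h\rceil=\Theta(\log d)$. Every alphabet has size at most $N^2$, and by $(*)$ the cost is $2^{O(\log^2d)}$. We may therefore take $n=N^3$ in Lemma 1. Moreover,
$$f(k)\le2^{d^{o(1)}}=N^{o(1)},$$
so the Learner runs in time $N^{3\alpha+o(1)}=o(Q)$.

Lemmas 4 and 3 give an LWE distinguisher with advantage at least $4/5$. For large $d$ it runs in time $Q^{O(1)}\le2^{O(r\varepsilon d)}$, where the hidden constant does not depend on $\varepsilon$. For small $\varepsilon$ this contradicts Hypothesis C. □

## 5. Half of the Exponent Suffices

Domination can be read off from a positive definite matrix indexed by sets of about $k/2$ vertices. This brings the problem within reach of the online matrix prediction method of Hazan, Kale and Shalev-Shwartz [18], which was applied to sparse examples in [10]. We give a direct argument in exact arithmetic, using a log-determinant potential as Christiano does [8].

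**Proof of Theorem 3.** Index rows and columns by the vertex sets of size $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. There are $D\le2n^{\lceil k/2\rceil}$ of them. Let $u_I\in\{0,1\}^n$ indicate the vertices not dominated by $I$, and let $W$ be the identity plus the Gram matrix of the $u_I$. Put $\beta=n+1$, so that $W_{II}\le\beta$.

Split each $k$-set into its first $\lceil k/2\rceil$ vertices $I$ and the remainder $J$. If the set is dominating, then $W_{IJ}=0$. Otherwise $W_{IJ}\ge1$.

Let $\gamma=1/(60\beta^2)$. The Learner maintains a positive definite matrix $Y$, initially $1/\beta$ times the identity. Write $X=Y^{-1}$. The Learner repeats the following.

(1) If some $X_{II}\ge2\beta$, add $\gamma$ to $Y_{II}$.

(2) Otherwise, propose the hypothesis that accepts $I\cup J$ exactly when $X_{IJ}<1/2$. Given a counterexample $I\cup J$, let $\sigma=1$ if it is dominating and $\sigma=-1$ if it is not. Add $\sigma\gamma$ to both $Y_{IJ}$ and $Y_{JI}$.

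Consider the potential
$$\Phi=\operatorname{tr}(YW)-\ln\det Y.$$
Initially $\Phi\le D+D\ln\beta$. Since a Gram matrix is positive semidefinite, we always have $\Phi\ge\operatorname{tr}Y-\ln\det Y\ge D$. We show that every update lowers $\Phi$ by at least $\gamma/2$.

In step (1), $Y$ stays positive definite, and $\Phi$ changes by
$$\gamma W_{II}-\ln(1+\gamma X_{II})\le\gamma\beta-\ln(1+2\gamma\beta)\le-\gamma\beta/2.$$

In step (2), we have $\sigma(X_{IJ}-W_{IJ})\ge1/2$. The diagonal entries of the positive definite matrix $X$ are below $2\beta$, so $|X_{IJ}|\le2\beta$. The determinant of $Y$ is multiplied by
$$(1+\sigma\gamma X_{IJ})^2-\gamma^2X_{II}X_{JJ}\ \ge\ 1+x,\qquad\text{where }x=2\sigma\gamma X_{IJ}-4\gamma^2\beta^2.$$
Here $|x|\le5\gamma\beta\le1/2$. The same estimate holds for every smaller step size. So the determinant never vanishes along the update, and $Y$ stays positive definite. Since $\ln(1+x)\ge x-x^2$, the potential changes by at most
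$$2\sigma\gamma W_{IJ}-x+x^2\le-\gamma+29\gamma^2\beta^2\le-\gamma/2.$$

There are therefore at most $120\beta^2D\ln\beta=O(n^{\lceil k/2\rceil+2}\log n)$ updates before the Teacher accepts a hypothesis. The entries of $Y/\gamma$ are integers of magnitude $n^{O(k)}$. Hence $X$, and a circuit listing the accepted $k$-sets, can be computed exactly in time $n^{O(k)}$. □

## 6. Shattered Sets Are Hard to Learn

The *trace* of a set on $X$ is its intersection with $X$. A family *shatters* $X$ if every subset of $X$ is the trace of some member.

**Proof of Theorem 5.** Given $\alpha$, take the sets $F_s$ and their boxes from §3, and write $k_0$ for the number of coordinates there. Append one-letter alphabets until there are $k$ coordinates, where $k$ is a constant with
$$2k_0(k+1)^2+2^{k_02^\Delta}<2^{k-1}.$$
The ground set is $\bigcup_a\Sigma_a$, of size $n=\Theta(N^2)$. The family has $O(N^2)$ members, of two kinds:

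(1) the set $\bigcup_{a\in I}\Sigma_a$, for each proper subset $I$ of $[k]$, and

(2) the union of the sides of each box.

On a transversal, the sets of kind (1) have exactly the proper subsets as their traces. So a transversal is shattered precisely when it lies in some box, that is, when it is not in $F_s$.

Any other $k$-set $X$ contains two elements of one alphabet. The $2^{k-1}$ subsets of $X$ that contain exactly one of these two can only be traces of sets of kind (2). Consider the boxes arising from a single equation of §3. Each is obtained by choosing one fiber of each of two fixed maps, with all other sides full. The fibers of one map are disjoint, so they have at most $k+1$ different traces on $X$. These boxes thus give at most $(k+1)^2$ traces.

There are at most $2k_0$ equations and at most $2^{k_02^\Delta}$ further boxes. By the choice of $k$, the set $X$ is not shattered.

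The shattered $k$-sets are therefore exactly the transversals outside $F_s$. By complementing labels and hypotheses on transversals, a Learner for shattered sets becomes a Learner for $F_s$. The proof of Theorem 1 shows that it cannot run in polynomial time with $n^\alpha$ queries. Since $\alpha$ was arbitrary, the theorem follows. □

## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *Proceedings of FOCS* (2003).

[2] D. Angluin. Queries and concept learning. *Machine Learning* 2 (1988), 319-342.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Proceedings of STOC* (1991), 444-454.

[4] B. Applebaum and E. Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. *Proceedings of FOCS* (2019).

[5] K. Bangachev. A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147 (2026).

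[6] K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512 (2024).

[7] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. of Computer and System Sciences* 52 (1996), 421-433.

[8] P. Christiano. Online local learning via semidefinite programming. *Proceedings of STOC* (2014).

[9] L. Clark, P. Evans, M. Fellows and W. Wallis. Algorithms for learning and teaching sets of vertices in graphs. arXiv:math/9411223 (1994).

[10] A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *Proceedings of NIPS* (2013).

[11] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *Proceedings of COLT* (2016).

[12] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *Proceedings of COLT* (2021).

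[13] Y. Dodis, E. Kiltz, K. Pietrzak and D. Wichs. Message authentication, revisited. *Proceedings of EUROCRYPT* (2012).

[14] R. Downey, P. Evans and M. Fellows. Parameterized learning complexity. *Proceedings of COLT* (1993), 51-57.

[15] U. Feige. Relations between average case complexity and approximation complexity. *Proceedings of STOC* (2002), 534-543.

[16] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC Report TR00-090 (2000).

[17] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. of the ACM* 33 (1986), 792-807.

[18] E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *Proceedings of COLT* (2012).

[19] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with constant computational overhead. *Proceedings of STOC* (2008).

[20] E. Kiltz, K. Pietrzak, D. Cash, A. Jain and D. Venturi. Efficient authentication from hard learning problems. *Proceedings of EUROCRYPT* (2011).

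[21] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. of the ACM* 56 (2009).

[22] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514 (2026).
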